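# Connecting Spectral Clustering to Persistence, Mean Shift and the Bayes Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what normalised spectral clustering computes when its leading eigenvalues are small. For every data set and bandwidth, the negative logarithms of the Laplacian eigenvalues are the persistences of an explicit landscape, up to an error which does not grow with the sample size. For fixed data and a graph without reflexive edges, the eigenspace and the optimal normalised cut converge to a persistence partition as the bandwidth vanishes. In general this is not the maximum margin partition. For growing samples from well separated clusters, the eigenvectors select the most persistent modes and allocate points to them by mean shift. We then obtain the exponent of the misclassification rate for clusters of arbitrary connected shape observed with Gaussian noise. With a bandwidth slightly below the noise level, the standard algorithm attains the Bayes exponent and the optimal threshold for exact recovery. It needs no outlier removal and no knowledge of the shapes or of the noise covariances.

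## 1 Introduction

Density based clustering associates clusters with the modes of a density. As a level is lowered, components of the level set appear at modes and merge at saddles (Hartigan, 1975). The *persistence* of a mode is the difference between the level at which its component appears and the level at which it joins a higher mode. Persistence based clustering keeps the most persistent modes, sends each point uphill, and merges the basins of the other modes into their neighbours (Chazal et al., 2013).

Spectral clustering is defined without reference to any of these objects. Hofmeyr (2018) linked it to level sets through maximum margins. When the graph has reflexive edges, its limit at small bandwidth is the maximum margin partition, and this estimates level set components provided low density points are first deleted. For the graph without reflexive edges, which is the one used by Ng et al. (2002), his argument needs an additional separation condition. Two questions remain. What is the limit when that condition fails? And what does the algorithm do to overlapping clusters when no points are deleted?

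In this paper we answer both questions in terms of persistence. We first bound all eigenvalues, and every entry of the leading eigenvectors, for arbitrary data. These bounds identify the small bandwidth limit for fixed data. They also identify the limit for large samples whose separation grows with the sample size, where the bandwidth may be as large as the noise.

The main statistical result is Theorem 12. Suppose cluster $l$ is a connected set $M_l$ blurred by Gaussian noise of covariance $\Sigma_l/\beta$, and the affinity is $\exp(-\beta\|x-y\|^2/2\tau)$. Define

$$
V_l^\tau(x)=\min_{z\in M_l}\tfrac12(x-z)^\top(\Sigma_l+\tau I)^{-1}(x-z),\qquad
J(\tau)=\min_{l\ne l'}\min\{V_l^0(x):V_{l'}^\tau(x)\le V_l^\tau(x)\}. \tag{1}
$$

As $\beta$ and $n$ grow, spectral clustering misclassifies a proportion at most $e^{-\beta(J(\tau)+o(1))}$ of the sample. This exponent is exact for all Gaussian mixtures, and for all shapes when the noise is isotropic. No procedure can improve on $J(0)$, and spectral clustering attains $J(0)$ when $\tau$ tends to zero slowly.

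Section 2 reviews related results and Section 3 describes the algorithm. Sections 4.1–4.3 contain the deterministic bounds. Section 4.4 treats fixed data, Section 4.5 general densities, and Section 4.6 misclassification rates. Section 5 discusses the scope of the results.

## 2 Relation to Existing Work

The closest work is that of Hofmeyr (2018) and Pelletier and Pudlo (2011). Both estimate the components of one prescribed level set from a truncated sample. We use the whole sample and prescribe no level. Little et al. (2020) obtain guarantees by thresholding the data and replacing Euclidean distances with longest leg path distances. Challa et al. (2020) study the ratio cut when affinities are raised to a large power.

Our viewpoint comes from metastability. On a fixed finite state space, the exponential orders of the eigenvalues go back to Wentzell (1972). Bovier et al. (2002) approximate eigenvectors by hitting probabilities, and Cameron (2014) computes the limiting spectrum from a minimum spanning tree. The concentration of hitting probabilities on a minimum forest underlies the power watershed (Couprie et al., 2011). Theorem 7(i) is therefore a translation of known theory, and the path argument in Lemma 2 follows Holley and Stroock (1988).

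For samples, the eigenvalues of interest are no smaller than a power of $n$, so bounds which lose powers of $n$ cannot give their exponents. Our bounds avoid this loss. Nadler et al. (2006) interpreted spectral clustering through a metastable limiting diffusion, and Bony et al. (2015) obtained sharp eigenvalue asymptotics for a continuum random walk in a smooth potential. Hashemian (2026) uses metastability to relate single linkage on diffusion distances to the density cluster tree.

For nonparametric mixtures, Schiebinger et al. (2015) and García Trillos et al. (2021) show that most embedded points lie near orthogonal directions. Zhang et al. (2026) and Lin et al. (2026) give sufficient conditions for consistency and exact recovery by kernel spectral methods. Optimal error exponents are known for linear spectral clustering of isotropic Gaussian mixtures (Löffler et al., 2021), and for a modified Lloyd algorithm in the anisotropic case (Chen and Zhang, 2024). Those results allow growing dimension, which ours do not. We know of no earlier exact error exponent for the normalised graph Laplacian algorithm.

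## 3 Graph Cuts and Spectral Clustering

Let $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R^d$, and identify points with their indices. For $\alpha,\sigma>0$ put

$$A_{ij}=\exp(-\|x_i-x_j\|^\alpha/\sigma^\alpha),\qquad i\ne j .$$

The diagonal of $A$ is either all ones or all zeros. Both choices are allowed except in Section 4.4. Let $D$ be the diagonal matrix of degrees $D_i=\sum_jA_{ij}$. For $a,b\subset\mathcal X$ write

$$A(a,b)=\sum_{i\in a,\,j\in b}A_{ij},\qquad \mathrm{vol}(a)=A(a,\mathcal X),\qquad \mathrm{Cut}(a)=A(a,\mathcal X\setminus a).$$

The normalised cut of a partition into $k\ge2$ parts is $\sum_l\mathrm{Cut}(\mathcal C_l)/\mathrm{vol}(\mathcal C_l)$ (Shi and Malik, 2000).

Its relaxation uses the transition matrix $P=D^{-1}A$. The eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$ of $I-P$ are those of the normalised Laplacian. They are the min–max values of $Q(u)/\|u\|_D^2$, where

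$$Q(u)=\tfrac12\sum_{i,j}A_{ij}(u_i-u_j)^2,\qquad \|u\|_D^2=\sum_iD_iu_i^2 .$$

Let $\Phi\in\mathbb R^{n\times k}$ contain the first $k$ eigenvectors, with $\Phi^\top D\Phi=I$. Write $\Phi_i$ for its rows and $\mathcal U_k$ for its column space. We consider two ways of obtaining a partition.

- **NJW rounding** (Ng et al., 2002) scales the rows to unit length and takes an optimal $k$-means partition.
- **Simplex rounding**, in the spirit of Deuflhard and Weber (2005), chooses $k$ rows of largest absolute determinant. It writes each row in this basis and assigns it to its largest coefficient. The result depends only on $\mathcal U_k$.

We use two published results.

*Newman's inequality* (Newman, 1976). If $g(t)=\sum_{j\le k}c_je^{-\lambda_jt}$ with all $\lambda_j\ge0$, then $\sup_{t\ge0}|g'(t)|\le11\big(\sum_{j\le k}\lambda_j\big)\sup_{t\ge0}|g(t)|$.

*The forest formula* (see Chaiken, 1982). Given a set $R$ of vertices, a *rooted forest* is a spanning forest with exactly one vertex of $R$ in each tree. Its weight is the product of its affinities. The walk $P$ from $i$ first meets $R$ at $r$ with probability equal to the fraction of the total weight carried by forests joining $i$ to $r$.

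## 4 Connecting Spectral Clustering to Persistence, Mean Shift and the Bayes Error

We begin with the notation and assumptions. Sections 4.1–4.4 are deterministic and use none of A1–A4.

#### Notation and Terminology

A *landscape* is a symmetric function $E$ on $S\times S$. Either $S$ is compact and $E$ is continuous, or $S$ is finite and $E$ may equal $\infty$ on the diagonal. The *level* of a chain $y_0,\dots,y_q$, $q\ge1$, is $\max_tE(y_{t-1},y_t)$. Put

$$F(x)=\min_yE(x,y),\qquad \Lambda(x,y)=\inf\{\text{levels of chains from }x\text{ to }y\}.$$

Then $\Lambda(x,y)\ge F(x)=\Lambda(x,x)$ and $\Lambda(x,z)\le\max\{\Lambda(x,y),\Lambda(y,z)\}$.

For a tuple $R=(r_1,\dots,r_k)$ of *roots* define

$$H(x)=\min_l\Lambda(x,r_l),\qquad \Lambda_l=\min_{l'\ne l}\Lambda(r_l,r_{l'}),$$

$$\mathrm{sep}(R)=\min_l\{\Lambda_l-F(r_l)\},\qquad \mathrm{dep}(R)=\sup_x\{H(x)-F(x)\}.$$

Thus $\mathrm{sep}$ is the least climb from one root to another, and $\mathrm{dep}$ is the greatest climb needed to reach a root. The *core* and the *well* of $r_l$ are

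$$Z_l=\{x:\Lambda(x,r_l)<\Lambda_l\},\qquad W_l=\{x:\Lambda(x,r_l)<F(r_l)+\mathrm{sep}(R)\}\subset Z_l .$$

The $k$-th *persistence* $\pi_k$ is the supremum of $\mathrm{sep}(R)$ over $k$-tuples, with repetitions allowed. The letters $c,C$ denote positive constants which may change between lines.

#### Assumptions on the density

These are used in Section 4.5.

**A1:** $V:\mathbb R^d\to[0,\infty)$ is continuous, $\min V=0$, and $V(x)\ge c\|x\|$ for large $\|x\|$. The set $S=\{V\le1\}$ is the closure of $\{V<1\}$.

**A2:** The data are i.i.d. with density $p_n(x)=n^{-V(x)+o(1)}$, uniformly in $x$, and $\sigma^\alpha\log n\to s\in(0,\infty)$.

For example, $p_n\propto n^{-V}$ is allowed. For a Gaussian mixture, A2 says that the squared separation is of order $\log n$ times the variance, which is the scale of exact recovery.

#### Assumptions on the mixture

These are used in Section 4.6.

**A3:** The data are i.i.d. With probability $w_l>0$ an observation has label $l\in\{1,\dots,k\}$ and equals $Y+\beta^{-1/2}\Sigma_l^{1/2}\xi$. Here $\Sigma_l$ is positive definite, $\xi$ is standard normal, and $Y\sim\mu_l$ is independent of $\xi$. The supports $M_l$ of the $\mu_l$ are disjoint, compact and connected. Balls of radius $r\le1$ centred in $M_l$ have $\mu_l$-measure at least $cr^C$. Only $\beta$ depends on $n$, with $\beta/\log\log n\to\infty$ and $\beta=O(\log n)$.

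**A4:** $\alpha=2$ and $\sigma^2=2\tau_n/\beta$, where $\tau_n\to\tau\in[0,\infty)$ and $\tau_n\ge\log\log n/\log n$.

### 4.1 Persistence and Roots

We first check that $\pi_k$ agrees with the usual definition. Order a finite landscape by increasing $F$, breaking ties arbitrarily, and put

$$\mathrm{pers}(x)=\min_{y\text{ earlier than }x}\Lambda(x,y)-F(x),$$

with value $\infty$ for the first point. Let $R_k$ consist of $k$ points of greatest persistence.

**Lemma 1.** *In any landscape the cores of a tuple $R$ are disjoint. In a finite landscape, $\pi_k$ is the $k$-th largest value of $\mathrm{pers}$, or zero if $k>|S|$. Moreover $\mathrm{sep}(R_k)=\pi_k$ and $\mathrm{dep}(R_k)\le\pi_{k+1}$.*

*Proof.* A point of $Z_l\cap Z_{l'}$ would give $\Lambda(r_l,r_{l'})<\max\{\Lambda_l,\Lambda_{l'}\}$, which is impossible.

Suppose $\mathrm{sep}(R)>0$, and let $o$ be the first point of $W_l$. Every earlier $y$ lies outside $W_l$, so

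$$\Lambda(o,y)\ge F(r_l)+\mathrm{sep}(R)\ge F(o)+\mathrm{sep}(R).$$

Hence at least $k$ points have persistence at least $\mathrm{sep}(R)$. Conversely, if $r'$ precedes $r$ in $R_k$, then

$$\Lambda(r,r')-F(r')\ge\Lambda(r,r')-F(r)\ge\mathrm{pers}(r).$$

This identifies $\pi_k$ and $\mathrm{sep}(R_k)$.

Finally, each $x\notin R_k$ is joined to an earlier point at level at most $F(x)+\pi_{k+1}$. Repeating this reaches $R_k$ without exceeding that level. ∎

On finite subsets which become dense in a compact landscape, $F$ and $\Lambda$ converge uniformly, because $E$ is uniformly continuous. So in either kind of landscape, $\pi_k>\pi_{k+1}$ implies that some $k$-tuple has $\mathrm{sep}(R)>\mathrm{dep}(R)$.

### 4.2 Eigenvector Bounds for Graph Laplacians

To obtain bounds free of $n$ we group the data into $m$ nonempty *cells*. The grouping is *$\Gamma$-regular* if, in each block $a\times b$ of $A$, the ratio of any two nonzero entries is at most $\Gamma$. Singleton cells have $\Gamma=1$. For the Gaussian kernel and data of diameter $\Delta$, cubes of diameter $\sigma^2/\Delta$ give

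$$\Gamma=e^4,\qquad m\le(1+\sqrt d\,\Delta^2/\sigma^2)^d. \tag{2}$$

The cells are used only in the analysis. They carry the landscape $E(a,b)=-\log A(a,b)$, for which

$$e^{-F(a)}\le\mathrm{vol}(a)\le me^{-F(a)}. \tag{3}$$

Write $\bar u_a$ for the unweighted mean of $u$ on $a$, and $Q_a(u)=\sum_{i\in a}\sum_jA_{ij}(u_i-u_j)^2$.

**Lemma 2.** *For cells $a,b$ and points $i,i'\in a$,*

$$\sum_{j\in a}D_j(u_j-\bar u_a)^2\le\Gamma Q_a(u), \tag{4}$$

$$(\bar u_a-\bar u_b)^2\le\Gamma m\,e^{\Lambda(a,b)}Q(u), \tag{5}$$

$$(Pu)_i\le\Gamma^2(Pu)_{i'}+u_{i'}\quad\text{if }u\ge0, \tag{6}$$

$$\sum_{j\in b}P_{ij}\le\Gamma^2\frac{A(a,b)}{\mathrm{vol}(a)}\le\Gamma^2e^{F(a)-E(a,b)}. \tag{7}$$

*Proof.* For (4), expand $D_j=\sum_{j'}A_{jj'}$. For each $j'\notin a$ use regularity and $\sum_{j\in a}(u_j-\bar u_a)^2\le\sum_{j\in a}(u_j-u_{j'})^2$. For the block $a\times a$ use regularity and $2|a|\sum_{j\in a}(u_j-\bar u_a)^2=\sum_{j,j'\in a}(u_j-u_{j'})^2$.

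For distinct cells, Jensen's inequality and regularity give

$$(\bar u_a-\bar u_b)^2\le\Gamma e^{E(a,b)}\sum_{j\in a,\,j'\in b}A_{jj'}(u_j-u_{j'})^2 .$$

Applying Cauchy–Schwarz along an optimal chain without repeated cells gives (5).

Rows $i$ and $i'$ have equally many nonzero entries in each block. Hence their block sums, and their degrees, differ by a factor of at most $\Gamma$. This gives (7). It also gives $P_{ij}\le\Gamma^2P_{i'j}$ for $j\ne i'$, which implies (6). ∎

Now fix root cells $R=(r_1,\dots,r_k)$ with $\mathrm{sep}(R)>0$. Let $\zeta$ be the first time at which the walk $(X_t)$ with transition matrix $P$ is in a root cell. Put $h_l(i)=\mathbb P_i(X_\zeta\in r_l)$.

**Lemma 3.** *We have*

$$\mathrm{Cut}(W_l)\le m^2e^{-F(r_l)-\mathrm{sep}(R)},\qquad \lambda_k\le2m^2e^{-\mathrm{sep}(R)}, \tag{8}$$

$$1-h_l(i)\le2\Gamma^3m^2e^{(\Lambda(a,r_l)-\Lambda_l)/2}\quad\text{for }i\in a. \tag{9}$$

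*For any starting point, any cell $a\notin R$ and any cell $b$,*

$$\mathbb E\,\#\{t<\zeta:X_t\in a\}\le2\Gamma^4m\,e^{H(a)}\mathrm{vol}(a), \tag{10}$$

$$\mathbb E\,\#\{t<\zeta:X_t\in a,\ X_{t+1}\in b\}\le2\Gamma^6m\,e^{H(a)-E(a,b)}. \tag{11}$$

*Proof.* Each block leaving $W_l$ has $E\ge F(r_l)+\mathrm{sep}(R)$, which bounds the cut. The wells are disjoint, $\mathrm{vol}(W_l)\ge e^{-F(r_l)}$, and $Q(\sum_lc_l1_{W_l})\le2\sum_lc_l^2\mathrm{Cut}(W_l)$. The min–max principle completes (8).

Suppose $u\ge0$ and $u-Pu$ equals a nonnegative constant on $a$. Then (6) gives

$$\max_au\le2\Gamma^2\min_au\le2\Gamma^2\bar u_a. \tag{12}$$

The function $h_l$ minimises $Q$ given its values on the root cells. Therefore $Q(h_l)\le\mathrm{Cut}(Z_l)\le m^2e^{-\Lambda_l}$. Apply (5) to $u=1-h_l$ and the cells $a,r_l$. If $a$ is a root then $u$ is constant on $a$, and otherwise (12) applies. This proves (9).

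Let $u_i$ be the expectation in (10) for the walk started at $i$. Then $u$ vanishes on the roots, and $u-Pu=1_a$ elsewhere. Hence

$$Q(u)=\sum_{i\in a}D_iu_i\le\Gamma\,\mathrm{vol}(a)\,\bar u_a .$$

By (5), $\bar u_a^2\le\Gamma me^{H(a)}Q(u)$, and so $\bar u_a\le\Gamma^2me^{H(a)}\mathrm{vol}(a)$. By the strong Markov property the maximum of $u$ is attained on $a$, so (12) gives (10). Multiplying by (7) gives (11). ∎

The roots may have very different volumes, so an approximation in $\|\cdot\|_D$ says little about individual points. Newman's inequality allows us to work in the supremum norm throughout.

**Theorem 4.** *Let $g=\mathrm{sep}(R)-\mathrm{dep}(R)$ and suppose that $\epsilon:=100\,\Gamma^4m^6e^{-g/2}\le1/2$. Then $\mathcal U_k$ has a basis $f_1,\dots,f_k$ with $\|f_l-h_l\|_\infty\le2\epsilon$ for every $l$.*

*Proof.* Take $f\in\mathcal U_k$ with $\|f\|_\infty=1$. The matrix $e^{-t(I-P)}$ is stochastic, so each entry of $e^{-t(I-P)}f$ is bounded by one. As a function of $t$, each entry is an exponential sum with rates $\lambda_1,\dots,\lambda_k$. Newman's inequality at $t=0$, together with (8) and $k\le m$, gives

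$$\|(I-P)f\|_\infty\le11k\lambda_k\le22m^3e^{-\mathrm{sep}(R)}. \tag{13}$$

By (3) and (10), $\mathbb E_i\zeta\le2\Gamma^4m^3e^{\mathrm{dep}(R)}$. Optional stopping therefore gives

$$|f(i)-\mathbb E_if(X_\zeta)|\le44\,\Gamma^4m^6e^{-g}. \tag{14}$$

It remains to show that $f$ is almost constant on a root cell $r$. Let $W$ be its well. For $a\in W$ we have $H(a)=\Lambda(a,r)\ge F(r)$, so $F(a)\ge F(r)-\mathrm{dep}(R)$. Thus $\mathrm{vol}(W)\le m^2e^{\mathrm{dep}(R)-F(r)}$. Sum the identity

$$\sum_jA_{ij}(f(i)-f(j))^2=2D_if(i)\,((I-P)f)(i)-\sum_jA_{ij}(f(i)^2-f(j)^2)$$

over the points of $W$. In the last term the pairs within $W$ cancel. By (3), (8) and (13),

$$Q_r(f)\le44m^3e^{-\mathrm{sep}(R)}\mathrm{vol}(W)+\mathrm{Cut}(W)\le45m^5e^{-g}\,\mathrm{vol}(r).$$

Put $u=(f-\bar f_r)^2$. By (4),

$$\sum_{i'\in r}D_{i'}u_{i'}\le\Gamma Q_r(f),\qquad \sum_{i'\in r}D_{i'}(Pu)_{i'}\le2Q_r(f)+2\Gamma Q_r(f).$$

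Average (6) over $i'\in r$ with weights $D_{i'}/\mathrm{vol}(r)$. For every $i\in r$ this gives

$$((Pf)(i)-\bar f_r)^2\le(Pu)_i\le5\Gamma^3Q_r(f)/\mathrm{vol}(r)\le225\,\Gamma^3m^5e^{-g}.$$

Combining this with (13) and (14), we obtain

$$\Big\|f-\sum_l\bar f_{r_l}h_l\Big\|_\infty\le\epsilon\|f\|_\infty\qquad\text{for all }f\in\mathcal U_k .$$

The map $f\mapsto(\bar f_{r_1},\dots,\bar f_{r_k})$ is therefore injective on $\mathcal U_k$, and hence bijective onto $\mathbb R^k$. Let $f_l$ be the preimage of the $l$-th coordinate vector. Then $\|f_l\|_\infty\le1+\epsilon\|f_l\|_\infty$, so $\|f_l\|_\infty\le2$, and the result follows. ∎

**Corollary 5.** *Fix $k$. If $\epsilon$ is small enough then, after a permutation of the labels, simplex rounding gives label $l$ to every point with $h_l(i)\ge3/4$.*

*Proof.* The rows $(h_1(i),\dots,h_k(i))$ are probability vectors, and they include all coordinate vectors. By Hadamard's inequality a stochastic matrix has absolute determinant at most one, with equality only for permutation matrices. So, in the basis $f_1,\dots,f_k$, the matrix of selected rows approaches the set of permutation matrices as $\epsilon\to0$. The coefficients of row $i$ are then uniformly close to a permutation of the $h_l(i)$. ∎

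### 4.3 Eigenvalue Bounds for Graph Laplacians

The same estimates locate the whole spectrum. No gap is assumed.

**Theorem 6.** *For any data, any bandwidth, any $\Gamma$-regular grouping into $m$ cells, and $2\le k\le n$,*

$$\frac{e^{-\pi_k}}{6\Gamma m^3}\le\lambda_k\le2m^2e^{-\pi_k}.$$

*Proof.* If $\pi_k>0$ the upper bound is (8) with $R=R_k$. Otherwise it follows from $\lambda_k\le2$.

For the lower bound take $R=R_{\min\{k-1,m\}}$, so that $\mathrm{dep}(R)\le\pi_k$. Suppose $\bar u_r=0$ for all $r\in R$. By (3) and (5),

$$\sum_a\mathrm{vol}(a)\,\bar u_a^2\le\Gamma m^3e^{\mathrm{dep}(R)}Q(u). \tag{15}$$

Using (4) and $\sum_aQ_a=2Q$, we get $\|u\|_D^2\le(4\Gamma+2\Gamma m^3e^{\pi_k})Q(u)$. We have imposed at most $k-1$ linear constraints on $u$, so the min–max principle gives the result. ∎

For the Gaussian kernel, (2) shows that $|\log\lambda_k+\pi_k|\le Cd\log(2d+\Delta/\sigma)$, whatever the sample size. Large gaps in the logarithmic spectrum are thus the same as large gaps in persistence.

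### 4.4 Persistent Clusters from Graph Laplacians

In this section the data are fixed, their pairwise distances are distinct, and $A$ has zero diagonal. Consider the landscape $E(x,y)=\|x-y\|^\alpha$ for $x\ne y$, with $E(x,x)=\infty$. Here $F^{1/\alpha}$ is the nearest neighbour distance and, off the diagonal, $\Lambda^{1/\alpha}$ is the single linkage distance.

Suppose $\pi_k>\pi_{k+1}$ and take $R=R_k$. The *cost* of a rooted forest is the sum of $E$ over its edges. The cheapest rooted forest is the minimum spanning tree of the graph with $R$ contracted, and is unique. We call its trees $\mathcal C_1,\dots,\mathcal C_k$ the *persistence partition*. Let $I_l(x)$ be the least excess cost of a rooted forest joining $x$ to $r_l$, or $\infty$ if there is none. Thus $I_l(x)=0$ exactly when $x\in\mathcal C_l$.

**Theorem 7.** *The following hold as $\sigma\to0$.*

1. *For every $j\ge2$, $-\sigma^\alpha\log\lambda_j\to\pi_j$. The space $\mathcal U_k$ converges to the span of $1_{\mathcal C_1},\dots,1_{\mathcal C_k}$, and simplex rounding eventually returns the persistence partition.*
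2. *Eventually the persistence partition is the unique minimiser of the normalised cut.*
3. *Suppose that, for each $x$, the quantity $I_l(x)-\frac12F(r_l)$ has a unique minimiser $l$. Then NJW rounding eventually partitions the data according to this minimiser.*

*Proof.* Put $\beta=\sigma^{-\alpha}$ and use singleton cells, whose landscape is $\beta E$. Constants may depend on the data.

(i) The forest formula gives $h_l(x)\asymp e^{-\beta I_l(x)}$, and so $h_l\to1_{\mathcal C_l}$. Apply Theorem 6, Theorem 4 and Corollary 5.

(ii) A pair joining $\mathcal C_l$ to $\mathcal C_{l'}$ is longer than every edge on the forest paths from its ends to their roots, since otherwise an exchange would reduce the cost. Its cost is therefore at least $\Lambda(r_l,r_{l'})\ge F(r_l)+\pi_k$. Hence

$$q_l:=\mathrm{Cut}(\mathcal C_l)/\mathrm{vol}(\mathcal C_l)=O(e^{-\beta\pi_k}).$$

Consider a partition which is optimal along a sequence $\beta\to\infty$. Each of its parts has ratio $O(e^{-\beta\pi_k})$. If $o$ is the first point of a part, that part has volume of order $e^{-\beta F(o)}$. Every pair leaving the part must then cost at least $F(o)+\pi_k$. So $\mathrm{pers}(o)\ge\pi_k$, and $o$ is a root. We may therefore label the parts $\mathcal C_l'$ so that $r_l$ is the only root in $\mathcal C_l'$.

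Suppose the symmetric difference $N$ of $\mathcal C_l$ and $\mathcal C_l'$ is nonempty. It contains no root, so the cheapest pair leaving $N$ belongs to the cheapest forest. Call its cost $\gamma$. This pair is cut by $\mathcal C_l'$ and not by $\mathcal C_l$. The pairs cut by exactly one of these sets are precisely those leaving $N$. Hence

$$\mathrm{Cut}(\mathcal C_l')-\mathrm{Cut}(\mathcal C_l)=(1+o(1))e^{-\beta\gamma}.$$

Each $x\in N$ has $\gamma\le H(x)\le F(x)+\pi_{k+1}$, so $q_l\,\mathrm{vol}(N)=O(e^{-\beta(\gamma+\pi_k-\pi_{k+1})})$. It follows that $\mathrm{Cut}(\mathcal C_l')>q_l\,\mathrm{vol}(\mathcal C_l')$ for large $\beta$. Every part which differs from $\mathcal C_l$ thus contributes strictly more than $q_l$, and optimality forces $\mathcal C_l'=\mathcal C_l$ for all $l$.

(iii) Let $G$ be the Green matrix of the walk killed on $R$, and let $\Theta$ be its trace. By (8) and (10), $\lambda_k\Theta\to0$. Put

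$$\phi_i=\|\Phi_i\|,\qquad \psi_i=\sum_lh_l(i)\|\Phi_{r_l}\|>0 .$$

The probability of reaching $j$ from $i$ before time $\zeta$ is $G_{ij}/G_{jj}$. Hence $\psi_i\ge(G_{ij}/G_{jj})\psi_j$, and so $G\psi\le\Theta\psi$. Optional stopping gives

$$\Big\|\Phi_i-\sum_lh_l(i)\Phi_{r_l}\Big\|\le\lambda_k(G\phi)_i\le\lambda_k\Theta\,\psi_i\max_j\frac{\phi_j}{\psi_j}. \tag{16}$$

In particular $\max\phi/\psi\le1+\lambda_k\Theta\max\phi/\psi$. The right side of (16) is therefore $o(\psi_i)$.

Next, $h_l-1_{W_l}$ vanishes on $R$, and $Q(h_l-1_{W_l})=Q(1_{W_l})-Q(h_l)\le\mathrm{Cut}(W_l)$. The estimate (15), applied to the present roots, and (8) give $\|h_l-1_{W_l}\|_D^2=o(\mathrm{vol}(W_l))$. Put $\nu_l=\|h_l\|_D$. The vectors $h_l/\nu_l$ are then asymptotically orthonormal. Since $r_l$ is the first point of its well, $\nu_l\asymp e^{-\beta F(r_l)/2}$.

Let $Y$ be the square matrix with rows $Y_l=\nu_l\Phi_{r_l}$. By (16), $D^{1/2}\Phi=BY+o(\|Y\|)$, where $B^\top B\to I$. Since $\Phi^\top D\Phi=I$, we get $Y^\top Y\to I$. Using (16) again,

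$$\Phi_i=\sum_l\frac{h_l(i)}{\nu_l}\,(Y_l+o(1)),\qquad \frac{h_l(i)}{\nu_l}\asymp e^{-\beta(I_l(x_i)-F(r_l)/2)} .$$

Each normalised row is thus within $o(1)$ of the $Y_l$ with the smallest exponent. Every $l$ occurs, at its own root, so optimal $k$-means returns these groups. ∎

**Remark 8.** Suppose there are $k$ clusters, each with at least two points and connected at distance $\delta$, and that they are at least $\Delta$ apart. Hofmeyr (2018) proves recovery when $\Delta^\alpha>3\delta^\alpha$. The sharp constant is $2$.

Indeed, if $\Delta^\alpha>2\delta^\alpha$, the first point of each cluster has persistence at least $\Delta^\alpha-\delta^\alpha$, while all other points have persistence at most $\delta^\alpha$. A forest joining two clusters has excess cost at least $\Delta^\alpha-\delta^\alpha$, which exceeds every $F(r_l)/2$. So both roundings recover the clusters. Conversely, let one cluster consist of two very tight pairs about $\delta$ apart, and let another be a single pair of length about $\delta$. If $\Delta^\alpha<2\delta^\alpha$, the persistence partition splits the first cluster.

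**Remark 9.** The term $\frac12F(r_l)$ shows that row normalisation favours sparse clusters. Take $\alpha=2$, $k=2$ and the points $0,2,12,23,32$. The maximum margin partition and the persistence partition are both $\{0,2,12\},\{23,32\}$. At $x=12$ the two scores in part (iii) are $0-2$ and $21-40.5$. NJW rounding therefore moves $12$ to the second cluster for all small $\sigma$, and misses the optimal normalised cut.

### 4.5 Estimating Modal Clusters using Spectral Clustering

Under A1 and A2 the sample fills the level set $S$. We equip $S$ with the landscape

$$E(x,y)=V(x)+V(y)+\|x-y\|^\alpha/s .$$

Let $T(x)$ be the set of minimisers of $E(x,\cdot)$. When $T(x)$ is a single point, Laplace's method shows that it is the limit of the kernel weighted mean of $p_n$ about $x$. This is the mean shift step (Fukunaga and Hostetler, 1975).

Suppose $\mathrm{sep}(R)>\mathrm{dep}(R)$. The *basin* $B_l$ is the smallest subset of $S$ which contains $Z_l$ and is closed under the following two rules.

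- **Mean shift.** If $x\notin R$ and $T(x)\subset B_l$, then $x\in B_l$.
- **Merging.** Let $O\subset S$ be relatively open, with $\bar O\cap R=\emptyset$. If $x\in\bar O$ and $E(x,y)\le H(x)$ always imply $y\in O\cup B_l$, then $O\subset B_l$.

The second rule absorbs a region whose lowest exits all lead into $B_l$. Since $T$ preserves each core, the first rule shows that $B_l$ contains every point all of whose mean shift sequences enter $Z_l$.

**Theorem 10.** *Assume A1 and A2. For every fixed $k\ge2$,*

$$-\frac{\log\lambda_k}{\log n}\to\pi_k\quad\text{in probability}.$$

*If $\pi_k>\pi_{k+1}$, let $R$ be any $k$-tuple with $\mathrm{sep}(R)>\mathrm{dep}(R)$, and let $K_l\subset B_l$ be compact. With probability tending to one, after a permutation of the labels, simplex rounding gives label $l$ to every observation in $K_l$, for all $l$.*

*Proof.* Group the data by cubes of side $1/\log n$. For fixed $\eta>0$, the expected number of observations outside $\{V\le1+\eta\}$ tends to zero. This set meets $O(\log^dn)$ cubes, and the cube at $x$ has expected count $n^{1-V(x)+o(1)}$. By the inequalities of Markov and Chebyshev, there are $\eta_n\to0$ and events of probability tending to one on which:

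- all observations lie in $\{V\le1+\eta_n\}$;
- each cube meeting $\{V\le1-\eta_n\}$ contains at least two observations;
- each occupied cube contains $n^{1-V(x)+o(1)}$ observations, where $x$ is any point of the cube.

It suffices to consider an arbitrary sequence of samples in these events. Then $m$ and $\Gamma$ are $n^{o(1)}$. Each observation $x$ is within $o(1)$ of a nearest point $\hat x\in S$. By A1, each point of $S$ is within $o(1)$ of a cube containing at least two observations.

Write $E_n$ for the landscape of the cells. For observations $x\in a$ and $y\in b$,

$$E_n(a,b)/\log n+2=E(\hat x,\hat y)+o(1)$$

uniformly. The only exception is that a singleton cell may have $E_n(a,a)=\infty$. A chain of cells thus yields a chain in $S$ whose level is, after this rescaling, at most $o(1)$ higher. Conversely, a chain in $S$ may be assumed to have at least three steps, by retracing one. Replacing its interior points by nearby cells with at least two observations avoids the exception. Hence $\Lambda_n/\log n+2$ converges uniformly to $\Lambda$, including on the diagonal. The rescaled persistences converge, and Theorem 6 gives the first claim.

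Choose root cells converging to the $r_l$. Their gap $g$ is at least $c\log n$, so $\epsilon\to0$ in Theorem 4.

Call a relatively open set $N\subset S$ *good* if, for some $c>0$ and all large $n$, we have $1-h_l(x)\le n^{-c}$ whenever $\hat x\in N$. Let $\mathcal G$ be the union of the good sets. Every compact subset of $\mathcal G$ lies in a good set. By Corollary 5 it is enough to show that $B_l\subset\mathcal G$. Inequality (9) gives $Z_l\subset\mathcal G$, so it remains to check the two rules.

Suppose $x\notin R$ and $T(x)\subset\mathcal G$. Choose a good $N\supset T(x)$. By compactness, $E(x',y)\ge F(x')+2c$ for $x'$ near $x$ and $y\in S\setminus N$. By (7), the walk from an observation near $x$ enters $N$ in one step with probability at least $1-n^{-c}$. Since $h_l=Ph_l$ there, $x\in\mathcal G$.

Now let $O$ satisfy the merging condition with $\mathcal G$ in place of $B_l$. The set

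$$\{y\in S\setminus O:\ E(x,y)\le H(x)\text{ for some }x\in\bar O\}$$

is a compact subset of $\mathcal G$, so it lies in a good set $N$. By compactness, $E(x,y)\ge H(x)+2c$ for $x\in\bar O$ and $y\in S\setminus(O\cup N)$. A walk started in $O$ leaves $O$ by time $\zeta$. By (11), it does so into $N$ with probability at least $1-n^{-c}$. The strong Markov property shows that $O$ is good. ∎

Theorem 10 connects with both maximum margins and level sets. Since $0\le V\le1$ on $S$, the value $\pi_k$ is within $2$ of $\Delta_k^\alpha/s$, where $\Delta_k$ is the largest margin of a partition of $S$ into $k$ parts. Margins therefore govern the longest persistences when $S$ is disconnected and $s$ is small.

When $S$ is connected, the level sets take over. Let $\Lambda_V(x,y)$ be the infimum of those $t$ for which $x$ and $y$ lie in one component of $\{V\le t\}$. The $k$-th persistence of $V$ on $S$ is

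$$\varpi_k=\sup_{r_1,\dots,r_k\in S}\ \min_{l\ne l'}\{\Lambda_V(r_l,r_{l'})-V(r_l)\}.$$

**Corollary 11.** *In Theorem 10, suppose that $\alpha=2$, that $S$ is connected, and that $V(x)+\|x\|^2/s$ is convex. Then $\pi_k=2\varpi_k$.*

*Proof.* A connected set contains chains with arbitrarily short steps, so $\Lambda\le2\Lambda_V$.

The convexity assumption implies that $E(x,\cdot)$ is convex on $\mathbb R^d$ and that $2V((x+y)/2)\le E(x,y)$. Take a chain $y_0,\dots,y_q$ from $x$ to $y$, and put $y_{-1}=x$ and $y_{q+1}=y$. As $w$ traverses the segment from $y_{t-1}$ to $y_{t+1}$, for $t=0,\dots,q$, the midpoints $(y_t+w)/2$ trace a path from $x$ to $y$. Hence

$$2\Lambda_V(x,y)\le\max\{\Lambda(x,y),2V(x),2V(y)\}.$$

Together with $F\le2V$, this gives $\pi_k\ge2\varpi_k$.

Conversely, suppose $\mathrm{sep}(R)>0$ and choose $z_l\in T(r_l)$. Then $2V(z_l)\le F(r_l)$ and $\Lambda(r_l,z_l)\le F(r_l)$. It follows that

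$$2\Lambda_V(z_l,z_{l'})\ge\Lambda(z_l,z_{l'})\ge\Lambda(r_l,r_{l'})\ge2V(z_l)+\mathrm{sep}(R),$$

which gives $2\varpi_k\ge\pi_k$. ∎

The convexity assumption holds for all small $s$ if $\nabla V$ is Lipschitz. Up to a factor $n^{o(1)}$, the eigenvalue $\lambda_k$ is then the squared ratio of the density at the corresponding saddle to the density at the $k$-th most persistent mode.

### 4.6 The Misclassification Rate of Spectral Clustering

Recall $J$ from (1). The *error* of a partition is the proportion of wrongly labelled observations, minimised over permutations of the labels.

**Theorem 12.** *Assume A3 and A4, and let $\eta>0$. Each of the following holds with probability tending to one.*

1. *The error of NJW rounding is at most $e^{-\beta(J(\tau)-\eta)}$. In particular, every label is recovered if $\liminf\beta J(\tau)/\log n>1$.*
2. *Suppose that $\tau>0$ and $\limsup\beta J(\tau)/\log n<1$. Suppose also that $J(\tau)$ equals the infimum in (1) taken with a strict constraint. Then the error of NJW rounding is at least $e^{-\beta(J(\tau)+\eta)}$.*
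3. *If $\limsup\beta J(0)/\log n<1$, then any given procedure, even one which knows the model, has error at least $e^{-\beta(J(0)+\eta)}$.*

*Proof.* We may take $\eta$ small. Put $L=\log n$, $\rho=L/\beta\ge c$ and $\kappa=(\log L)/\beta\to0$. Write

$$V_l=V_l^0,\qquad V=\min_lV_l,\qquad V^*=\min_lV_l^{\tau_n}\le V .$$

Let $\approx$ denote equality up to a factor $L^{O(1)}=e^{o(\beta)}$. Completing the square gives

$$\min_y\{V_l(y)+\|x-y\|^2/2\tau_n\}=V_l^{\tau_n}(x). \tag{17}$$

*Step 1: the landscape.* On $\{\|x\|\le C\sqrt\rho\}$, the density of component $l$ is $\approx e^{-\beta V_l}$. The upper bound is immediate. For the lower bound, restrict $Y$ to a ball of radius $1/L$ about the minimiser in (1).

Group the data by cubes of side $L^{-3}$. On the same region, $\beta V$ varies by $O(1)$ within a cube, $\Gamma=O(1)$, and $m=L^{O(1)}$. An observation with label $l$ has $V_l\le\|\xi\|^2/2\beta$. The Gaussian tail bound and the inequalities of Markov and Chebyshev show that, with probability tending to one:

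- all observations lie in $\{V\le\rho+C\kappa\}$;
- each cube meeting $\{V\le\rho-C\kappa\}$ contains at least two observations;
- each occupied cube contains $\approx ne^{-\beta V}$ observations.

We work on this event, and rescale all levels by dividing by $\beta$ and adding $2\rho$. For $x,y$ in occupied cubes, the landscape is then

$$V(x)+V(y)+\|x-y\|^2/2\tau_n+O(\kappa), \tag{18}$$

except that it may be infinite on the diagonal at a singleton cell. Let $r_l$ be the cell at a fixed point of $M_l$.

*Step 2: there are no spurious wells.* Let $x$ be an observation. By (17) and (18), $F(x)\ge V(x)+V^*(x)-O(\kappa)$.

Choose $l$ attaining $V^*(x)$, a minimiser $y$ in (17), and $z\in M_l$ attaining $V_l(y)$. Then

$$V_l(y)\le V^*(x)\le\rho+C\kappa,\qquad x-y=\tau_n\Sigma_l^{-1}(y-z)=O(\tau_n\sqrt\rho).$$

We also have $V_l(z+t(y-z))\le t^2V_l(y)$ for $0\le t\le1$. So moving $y$ a distance $O(\kappa/\sqrt\rho)$ towards $z$ gives a point $y'$ with $V_l(y')\le\rho-C\kappa$. This increases $\|x-y\|^2/2\tau_n$ by $O(\kappa+\kappa^2/(\rho\tau_n))$, which is $O(\kappa)$ by A4.

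Form a chain which jumps from $x$ to $y'$, follows the segment to $z$ through touching cubes, and then follows $M_l$ to $r_l$. Every cube after the first contains at least two observations. The steps after the first have level at most $2V_l(y)+O(\kappa)$, and $2V_l(y)\le V(x)+V^*(x)$. Therefore

$$F(x)\le\Lambda(x,r_l)\le V(x)+V^*(x)+O(\kappa)\le F(x)+O(\kappa). \tag{19}$$

In rescaled units, this gives $\mathrm{dep}(R)=O(\kappa)$.

*Step 3: the roots are separated.* A chain of sufficiently small level stays close to $\bigcup_lM_l$ and has short steps. It cannot join two roots, so $\Lambda_l\ge c$. Since $F(r_l)=o(1)$, Theorem 4 gives $\|f_l-h_l\|_\infty\le e^{-c\beta}$.

If $\tau=0$, we have the stronger bound $\Lambda_l\ge2J(0)-o(1)$. Indeed, a chain of level at most $2J(0)-3\eta'$, with $\eta'>0$ fixed, stays in a bounded set and has steps of length $o(1)$. All of its points therefore have $V\le J(0)-\eta'$. The sets $\{V_l\le J(0)-\eta'\}$ are compact and disjoint, so the chain stays in one of them.

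*Step 4: hitting probabilities.* We claim that for every $t<J(\tau)$ there is $c>0$ such that

$$1-h_l(x)\le e^{-c\beta}\quad\text{at all observations with }V_l(x)\le t. \tag{20}$$

By the definition of $J$ and compactness, $V_{l'}^{\tau_n}-V_l^{\tau_n}\ge c$ on $\{V_l\le t\}$ for $l'\ne l$ and large $n$. So (19) applies with this $l$, and $\Lambda(x,r_l)\le2t+o(1)$. Together with (9) and Step 3, this proves (20) when $\tau=0$. It also proves (20) for small $t$ when $\tau>0$.

If $\tau>0$, there is $\theta<1$ such that $V_l^{\tau_n}\le\theta V_l$ for all $l$ and large $n$. Fix $\eta'>0$. By (7), (18) and (19), with probability at least $1-e^{-c\beta}$ the first step from $x$ goes to a point $y$ with

$$V(y)+\|x-y\|^2/2\tau_n\le V^*(x)+\eta' .$$

If $l'$ attains $V(y)$, then (17) gives

$$V_{l'}^{\tau_n}(x)\le V^*(x)+\eta',\qquad V_{l'}(y)\le V^*(x)+\eta'. \tag{21}$$

For $V_l(x)\le t$ and small $\eta'$, this forces $l'=l$ and $V_l(y)\le\frac{1+\theta}2t$. Since $h_l=Ph_l$ off the roots, (20) for $t$ follows from (20) for $\frac{1+\theta}2t$. Finitely many iterations prove the claim.

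*Step 5: rounding, and part (i).* Normalise the degrees to a probability measure, and let $\nu_l\le1$ be the $L^2$ norm of $h_l$. By (3) and (19), each root cell has measure $e^{-o(\beta)}$, so $\nu_l=e^{-o(\beta)}$. For fixed $t>0$, the set $\{V>t\}$ has measure at most $e^{-c\beta}$. By (20), the inner product of $h_l$ and $h_{l'}$ is then at most $e^{-c\beta}$ for $l\ne l'$.

The vectors $f_l/\nu_l$ are therefore orthonormal up to $O(e^{-c\beta})$. Up to a common scalar and an orthogonal matrix, we have, uniformly in $i$,

$$\Phi_i=\big(h_1(i)/\nu_1,\dots,h_k(i)/\nu_k\big)+o(1). \tag{22}$$

The leading term has norm at least $k^{-1/2}$. So for $0<t<J(\tau)$, the normalised rows of observations with $V_l\le t$ converge uniformly to the $l$-th coordinate vector.

These groups contain proportions tending to $w_1,\dots,w_k$. The optimal $k$-means cost is thus $o(n)$, and its centres converge to the coordinate vectors. Every observation with $V_l\le t$ receives label $l$. An observation with true label $l$ has $V_l>t$ with probability at most $\mathbb P(\|\xi\|^2>2\beta t)=e^{-\beta(t+o(1))}$. Markov's inequality proves (i).

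*Step 6: part (ii).* By hypothesis, there are an index $l$ and a fixed ball on which $V_l\le J(\tau)+\eta/2$ and, for large $n$, $V^*\le V_l^{\tau_n}-c$. Apply (21) to an observation $x$ in this ball. For small $\eta$ and $\eta'$, we get $l'\ne l$ and

$$V_{l'}(y)\le\theta\,(J(\tau)+\eta/2)+\eta'<J(\tau).$$

By (20), $h_l(x)\le e^{-c\beta}$. By (22), the $l$-th coordinate of the normalised row of $x$ is $o(1)$, while another coordinate is at least $k^{-1/2}-o(1)$. So $x$ does not receive label $l$.

The number of observations in the ball with true label $l$ is binomial. Its mean is at least $ne^{-\beta(J(\tau)+\eta/2+o(1))}$, which diverges. Chebyshev's inequality gives the required number of errors. Any other matching of the labels has error bounded away from zero, so (ii) follows.

*Step 7: part (iii).* Note that $J(0)=\min_{l\ne l'}\min_x\max\{V_l(x),V_{l'}(x)\}$. Let $x^*,l,l'$ attain this minimum. Then $V(x^*)=J(0)$. Otherwise some $V_j(x^*)<J(0)$, where we may assume $j\ne l$, and a small move towards $M_l$ would make both $V_j$ and $V_l$ less than $J(0)$.

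On a small ball about $x^*$, the functions $V$, $V_l$ and $V_{l'}$ are within $\eta/4$ of $J(0)$. With probability tending to one, this ball contains at least $ne^{-\beta(J(0)+\eta/4+o(1))}$ observations. At each of them, both $l$ and $l'$ have posterior probability at least $e^{-\beta(\eta/2+o(1))}$.

The labels are independent given the data. For any labelling chosen from the data, the number of errors is thus a sum of conditionally independent indicators. Its conditional mean is at least $ne^{-\beta(J(0)+3\eta/4+o(1))}$, which diverges. Chebyshev's inequality and a union bound over the $k!$ permutations prove (iii). ∎

Parts (i) and (iii) show that every choice of $\tau_n\to0$ allowed by A4 attains the Bayes exponent and the optimal threshold for exact recovery. For $\tau>0$, the cost of the larger bandwidth can be computed.

**Remark 13 (arbitrary shapes, isotropic noise).** Let $\Sigma_l=v_lI$, and let $\Delta_{ll'}$ be the distance between $M_l$ and $M_{l'}$. The minimum in (1) is attained on a shortest segment joining two of the sets. Moving along this segment makes the constraint strict, so part (ii) applies, with

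$$J(\tau)=\min_{l\ne l'}\frac{\Delta_{ll'}^2}{2v_l}\left(1+\sqrt{\frac{v_{l'}+\tau}{v_l+\tau}}\right)^{-2}.$$

If all $v_l=v$, this equals $\min\Delta_{ll'}^2/8v$ for every $\tau$. The exponent is then optimal and is determined by the margin between the shapes. For two clusters with unequal variances, $J$ is strictly decreasing in $\tau$.

**Remark 14 (Gaussian mixtures).** If each $M_l$ is a point, then $V_l^\tau-V_{l'}^\tau$ is a polynomial of degree at most two which takes a positive value. None of its zeros is a local maximum, so part (ii) again applies. Spectral clustering thus has the error exponent of quadratic discriminant analysis with the true parameters and ridge $\tau$ (compare Friedman, 1989). For two components with common covariance $\Sigma$ and mean difference $\delta$,

$$J(\tau)=\frac{\big(\delta^\top(\Sigma+\tau I)^{-1}\delta\big)^2}{8\,\delta^\top\Sigma(\Sigma+\tau I)^{-2}\delta}.$$

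By Cauchy–Schwarz, a positive $\tau$ is optimal if and only if $\delta$ is an eigenvector of $\Sigma$.

## 5 Discussion

The small eigenvalues of a normalised graph Laplacian measure persistence, and the corresponding eigenvectors record which persistent mode a random walk reaches first. For fixed data this identifies the optimal normalised cut at small bandwidth, and exposes a bias in row normalisation. For well separated mixtures it gives the error exponent of the standard algorithm, and shows that truncating the sample is unnecessary.

Schiebinger et al. (2015) conjectured that the best population bandwidth is positive. Their conjecture concerns a fixed mixture, and we do not settle it. As the separation grows, however, a bandwidth proportional to the noise never improves on the exponent of a slowly vanishing one, and Remarks 13 and 14 show that it is often strictly worse.

The statistical results assume fixed dimension and diverging separation, and they determine exponents but not prefactors. Theorem 10 makes no claim about points outside the basins. We have not tried to optimise the lower bound on the bandwidth in A4.
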